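# A first-moment analysis of the sampling error for the position value: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Communication situation; Sampling; Hoeffding's inequality

## Abstract

In this paper, we give a short, self-contained proof of the error bounds of Algaba and Saavedra-Nieves (2024) for estimating the weighted position value from independent, uniformly random orders of the links. Their bound in terms of the range of one observation, which holds for every communication situation, is obtained with the same constants by deleting one observation at a time. No concentration inequality is cited, and the argument needs no moment generating function, convexity inequality or parameter optimization. For non-negative superadditive games, one telescoping sum then replaces their separate estimates of the range. This also removes the squared degree of the node from the resulting sample sizes.

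## 1. Introduction

In this paper, we study how many sampled orders of the links suffice to approximate the position value. This value, due to Meesen (1988) and Borm et al. (1992), assigns to each link of a network its Shapley value (Shapley, 1953) in an associated game and divides that amount between its endpoints.

Sampling is a standard way to approximate such values. Castro et al. (2009) analyzed it for the Shapley value. Bachrach et al. (2010) and Maleki (2015) derived finite-sample guarantees from the inequality of Hoeffding (1963), and Tarkowski et al. (2020) did so for the Myerson value. The position value was treated by Algaba and Saavedra-Nieves (2024), whose main result has two parts. First, a sample of size at least $\ln(2/\alpha)r_i^2/(2\varepsilon^2)$ gives an error below $\varepsilon$ at node $i$ with probability at least $1-\alpha$, where $r_i$ is the range of one observation (their Proposition 4.1). Second, $r_i$ is bounded for the unanimity game of the grand coalition and for non-negative superadditive effectiveness functions, which gives explicit sample sizes (their Proposition 4.2 and Corollaries 4.3 and 4.4).

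Their proof of the first part quotes Hoeffding's inequality, which contains all of its difficulty and is normally proved through exponential moments. Other approaches to tail bounds exist. Schmidt et al. (1995) and Linial and Luria (2014) use elementary symmetric polynomials, and Arratia and Baxendale (2015) iterate a first-moment inequality between tail probabilities. These are the closest precedents of our argument.

We prove both parts from the definitions. For the first, we compare the tail probabilities for $k$ and $k-1$ observations and multiply the comparisons. For the second, we use the familiar fact that marginal contributions telescope along an order, which underlies the efficiency of the Shapley value and of its estimator (Castro et al., 2009). This treats both games at once and gives a bound with no degree factor.

The paper has five further sections. Section 2 fixes the notation. Sections 3 and 4 contain the whole proof, and statements 4.1–4.4 carry the numbers of the results of Algaba and Saavedra-Nieves (2024) that they imply. Section 5 discusses the scope of the bounds and compares the proof with earlier ones. Section 6 contains some final remarks.

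## 2. Preliminaries

This section recalls the quantity to be estimated and its estimator, following the conventions of Algaba and Saavedra-Nieves (2024).

### 2.1. On communication situations and the weighted position value

A *TU game* $(N,v)$ consists of a finite set $N$ and a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for all disjoint $S,T\subseteq N$. A *communication situation* $(N,v,L)$ adds a simple undirected graph $(N,L)$.

For $A\subseteq L$, let $C_A(N)$ be the partition of $N$ into the components of $(N,A)$. The *link game* is given by $r^L(\emptyset)=0$ and

$$r^L(A)=\sum_{T\in C_A(N)}v(T),\qquad \emptyset\ne A\subseteq L. \tag{1}$$

Let $\Pi(L)$ be the set of orders of $L$, and let $P_a^\sigma$ be the set of links preceding $a$ in $\sigma\in\Pi(L)$. The *marginal contribution* of $a$ is

$$m^\sigma(a)=r^L(P_a^\sigma\cup\{a\})-r^L(P_a^\sigma).$$

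Its average over $\Pi(L)$ is the Shapley value $Sh_a(L,r^L)$.

Fix weights $w_j>0$ for $j\in N$, and let $L_i$ be the set of links incident to $i$. The *weighted position value* is

$$\pi_i^\omega=\sum_{ij\in L_i}\frac{w_i}{w_i+w_j}\,Sh_{ij}(L,r^L).$$

Equal weights give the *position value*.

Two choices of $v$ are of particular interest. The *grand coalition connectivity* model uses the unanimity game $u_N$, which equals $1$ on $N$ and $0$ elsewhere. The *additive weighted connectivity* model uses an *effectiveness function* $f$, which is a non-negative game. We suppress the dependence of $f$ on the node and link weights.

### 2.2. On the sampling estimator

Draw $\ell\ge1$ orders $\sigma_1,\dots,\sigma_\ell$ independently and uniformly from $\Pi(L)$, and put

$$x(\sigma)_i=\sum_{ij\in L_i}\frac{w_i}{w_i+w_j}\,m^\sigma(ij),\qquad \hat\pi_i^\omega=\frac1\ell\sum_{k=1}^{\ell}x(\sigma_k)_i .$$

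By linearity, each $x(\sigma_k)_i$ has mean $\pi_i^\omega$. An isolated node has $\hat\pi_i^\omega=\pi_i^\omega=0$, so from now on $i$ denotes a node with $|L_i|\ge1$. We write

$$r_i=\max_\sigma x(\sigma)_i-\min_\sigma x(\sigma)_i,\qquad c_i=\max_{ij\in L_i}\frac{w_i}{w_i+w_j}=\frac{w_i}{w_i+\min_{j:\,ij\in L_i}w_j}.$$

## 3. A first-moment approach for bounding deviations

The following statement is the identically distributed case of the inequality of Hoeffding (1963). We prove it by keeping the threshold fixed and deleting observations.

**Proposition 3.1.** *Let $Y_1,\dots,Y_\ell$ be independent and identically distributed, with values in $[0,1]$ and mean $\mu$. For every $\delta>0$,*

$$\mathbb P\big(Y_1+\dots+Y_\ell\le\ell(\mu-\delta)\big)\le e^{-2\ell\delta^2}.$$

**Proof.** Put $b=\ell(\mu-\delta)$. The event is empty if $b<0$, so assume $b\ge0$, and hence $\mu>0$. For $0\le k\le\ell$, let $E_k=\{Y_1+\dots+Y_k\le b\}$ and $p_k=\mathbb P(E_k)$.

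For $k\geq1$, the average of $1-Y_1,\dots,1-Y_k$ is at least $1-b/k$ on $E_k$. Using in turn the symmetry of $Y_1,\dots,Y_k$, the inclusion $E_k\subseteq E_{k-1}$, and independence, we get

$$\Big(1-\frac bk\Big)p_k\le\mathbb E\big[(1-Y_k)\mathbf 1_{E_k}\big]\le\mathbb E\big[(1-Y_k)\mathbf 1_{E_{k-1}}\big]=(1-\mu)\,p_{k-1}. \tag{2}$$

The function $(1-t)e^{2t^2}$ is decreasing, since its derivative is $-(2t-1)^2e^{2t^2}$. When $b/k<\mu$, comparing its values at $b/k$ and $\mu$ turns (2) into

$$p_k\le\frac{1-\mu}{1-b/k}\,p_{k-1}\le e^{-2(\mu^2-b^2/k^2)}\,p_{k-1}. \tag{3}$$

The function $\mu^2-b^2/t^2$ is non-negative and non-decreasing for $t>b/\mu$. Therefore

$$\sum_{b/\mu<k\le\ell}\Big(\mu^2-\frac{b^2}{k^2}\Big)\ge\int_{b/\mu}^{\ell}\Big(\mu^2-\frac{b^2}{t^2}\Big)dt=\frac{(\ell\mu-b)^2}{\ell}=\ell\delta^2 .$$

Applying (3) for these $k$, starting from $p_{\lfloor b/\mu\rfloor}\le1$, gives $p_\ell\le e^{-2\ell\delta^2}$. □

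## 4. Bounding the error of the estimated position value

We begin with the guarantee that holds for an arbitrary game.

**Proposition 4.1.** *For every communication situation $(N,v,L)$, every $\varepsilon>0$ and every $\alpha\in(0,1)$,*

$$\ell\ge\frac{\ln(2/\alpha)\,r_i^2}{2\varepsilon^2}\quad\Longrightarrow\quad\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon\big)\le\alpha .$$

**Proof.** If $r_i=0$, the estimator is exact. Otherwise, let $Y_k=\big(x(\sigma_k)_i-\min_\sigma x(\sigma)_i\big)/r_i\in[0,1]$. The average of the $Y_k$ minus its mean equals $(\hat\pi_i^\omega-\pi_i^\omega)/r_i$. Proposition 3.1 with $\delta=\varepsilon/r_i$, applied to the $Y_k$ and to the $1-Y_k$, gives

$$\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon\big)\le2e^{-2\ell\varepsilon^2/r_i^2}\le\alpha. \qquad\square$$

To bound the range, we sum the marginal contributions of all links before estimating them.

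**Proposition 4.2.** *If $v$ is non-negative and superadditive, then $r_i\le c_i\,v(N)$.*

**Proof.** Adding a link either leaves the components unchanged or merges two of them. By superadditivity, it cannot decrease the sum in (1). The contribution of the first link is also non-negative, because $v\ge0$. Thus all the $m^\sigma(a)$ are non-negative, and their sum telescopes to $r^L(L)$. For every $\sigma$, it follows that

$$0\le x(\sigma)_i\le c_i\sum_{a\in L}m^\sigma(a)=c_i\,r^L(L)\le c_i\,v(N), \tag{4}$$

where the last step uses superadditivity again. □

The sample sizes for the two connectivity models now follow. In both corollaries, $\varepsilon>0$ and $\alpha\in(0,1)$.

**Corollary 4.3.** *For the communication situation $(N,u_N,L)$,*

$$\ell\ge\frac{\ln(2/\alpha)}{2\varepsilon^2}\,c_i^2\quad\Longrightarrow\quad\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon\big)\le\alpha .$$

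**Proof.** The game $u_N$ is non-negative and superadditive, and $u_N(N)=1$. Apply Propositions 4.1 and 4.2. □

**Corollary 4.4.** *For the communication situation $(N,f,L)$, with $f$ a non-negative superadditive effectiveness function,*

$$\ell\ge\frac{\ln(2/\alpha)}{2\varepsilon^2}\,c_i^2f(N)^2\quad\Longrightarrow\quad\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon\big)\le\alpha .$$

**Proof.** Apply Propositions 4.1 and 4.2 with $v=f$. □

Under the same hypotheses, Algaba and Saavedra-Nieves (2024) obtain $r_i\le|L_i|c_i$ and $r_i\le|L_i|c_if(N)$, and their sample sizes are $|L_i|^2$ times those above. Since $|L_i|\ge1$, their four statements follow in full. Taking $c_i=1/2$ gives their bounds (22) and (23) for the unweighted position value.

Example 4.5 shows that Proposition 4.2 is attained at every degree.

**Example 4.5.** Let $v=u_N$, and let $(N,L)$ be a tree with at least one link not incident to $i$. In any order, the last link contributes $1$ and all the others contribute $0$. Hence $x(\sigma)_i=c_i$ if the last link attains the maximum defining $c_i$, and $x(\sigma)_i=0$ if the last link is not in $L_i$. Together with (4), this gives $r_i=c_iv(N)$.

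## 5. Scope and comparison of the proofs

### 5.1. The effectiveness function of Husslage et al.

Given link weights $k_a$, the function of Husslage et al. (2015) assigns $w_j$ to a singleton $\{j\}$. To a larger connected coalition, it assigns the total node weight multiplied by the largest weight of a link inside the coalition.

Suppose that all $k_a\ge1$, and let $\kappa(S)$ be the maximum of $1$ and the weights of the links inside $S$. Then $f(S)=\kappa(S)\sum_{j\in S}w_j$ agrees with that function on connected coalitions, which are the only ones appearing in (1). It is superadditive because $\kappa$ is monotone. Corollary 4.4 therefore gives the sample size in formula (20) of Algaba and Saavedra-Nieves (2024), without the factor $|L_i|^2$.

For instance, all link weights in their Zerkani network are at least $1$, and their Table 15 concerns a node of degree $9$. Each error bound in that table can thus be divided by $9$. For $\alpha=0.05$ and $\ell=10^7$, the bound $0.966$ becomes approximately $0.107$.

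Their formula (20) specializes their Corollary 4.4 without repeating the superadditivity hypothesis, and it fails for unrestricted link weights. Consider the path with links $12$ and $23$, unit node weights, and link weights $0.1$. Then $x(\sigma)_1$ equals $0.6$ or $-0.45$ with equal probability. For $\varepsilon=\alpha=1/2$, the formula allows $\ell=1$, but the error is then always $0.525$.

### 5.2. The first-moment proof versus other proofs

For the range, the original proof bounds each incident link separately and then treats the two games in turn. It also uses the non-negativity of the marginal contributions implicitly. Proposition 4.2 proves that non-negativity and replaces all the remaining steps by the single line (4).

For the probabilistic part, a comparison must include the proof of the inequality that the original argument quotes. The usual proof has four steps:

1. Apply Markov's inequality to an exponential with a free parameter.
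2. Factor the moment generating function.
3. Bound each factor by a second-order Taylor estimate, after either a convexity reduction (Hoeffding, 1963) or a change of measure (Boucheron et al., 2013, Lemma 2.2).
4. Optimize the parameter.

Proposition 3.1 uses the first-moment comparison (2), the sign of one derivative, and one elementary integral. The change-of-measure proof can be written at similar length, so the gain over it lies in the tools required. The saving comes from the symmetry of the observations, which the estimator always has. We do not reprove Hoeffding's inequality for differently distributed variables.

The first four proofs surveyed by Mulzer (2018) give a relative-entropy bound for Bernoulli variables. To yield Proposition 4.1, they still need an extension to $[0,1]$-valued variables and a quadratic lower bound on the relative entropy. The fifth proof there, like the combinatorial arguments of Hązła and Holenstein (2014) and Kuszmaul (2025), loses a constant in the exponent and so does not give Proposition 4.1 at full strength.

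Inequality (2) is a variant of Lemma 2.1 of Arratia and Baxendale (2015). Their recursion keeps the random variable fixed and produces Poisson-type bounds, whereas (2) also reduces the sample size. Iterating (2) $j$ times, for $j<\ell-b+1$, gives

$$p_\ell\le\binom{\ell}{j}(1-\mu)^j\Big/\binom{\ell-b}{j},$$

which is the bound of Schmidt et al. (1995), so that product is not new. Our contribution is to estimate each step of the recursion by (3). This leads directly to the exponent $2\ell\delta^2$, without symmetric polynomials, estimates of binomial coefficients or relative entropy. We are not aware of an earlier appearance of this derivation.

## 6. Concluding remarks

We have derived the error bounds of Algaba and Saavedra-Nieves (2024) from two elementary facts: the comparison (2) between consecutive sample sizes and the telescoping sum (4). The first applies to every communication situation and preserves the original constants. The second applies to non-negative superadditive games and shows that the degree factor in the original sample sizes is unnecessary. In particular, since $c_i\le1$, any $\ell\ge\ln(2/\alpha)v(N)^2/(2\varepsilon^2)$ suffices for each individual node in such a game, whatever the graph and the node weights.
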